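# Generalization Error for Linear Regression when the Nodes Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unknowns of an overparameterized linear model are spread over a network, the order in which the nodes update decides which interpolating solution is found. We ask how this order affects the generalization error under Gaussian regressors. For nodes that update in a fixed cycle, we find the asymptotic error after every sweep and at convergence. It is governed by a branching process whose critical point is the interpolation threshold. For an evenly spread signal, the best cycle runs from the smallest node to the largest, and the noiseless error is at least twice that of the centralized solution. Cyclic coordinate descent attains the factor two. For arbitrary schedules, we give an exact finite-sample criterion. With $n$ noisy observations, the mean error is bounded over all schedules if and only if no group of nodes jointly holds $n-1$, $n$ or $n+1$ unknowns.

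## I. Introduction

A large regression problem can be shared among several nodes by giving each node some of the unknowns. The designer then chooses a partitioning, which says who holds which unknowns, and a schedule, which says who updates when. The schedule is often dictated by the network. Nodes on a shared channel may transmit one at a time, and some nodes may be unreachable for long periods.

If the training problem has a unique solution, the schedule only affects how fast that solution is reached. With more unknowns than observations, many solutions have zero training error. Different schedules then reach different solutions, and these need not predict new data equally well.

Hellkvist, Özçelikkale and Ahlén [1] studied the effect of the partitioning on CoCoA [2], in which all nodes update simultaneously. They computed the mean generalization error of the first iterate and found that it diverges when the number of unknowns at a node is within one of the number of observations. Their later work covers other regressor distributions [3] and continual learning [4], again with simultaneous updates. Sequential updating is known in statistics as backfitting, and its limit is known to depend on the order when the solution is not unique [5]. We are not aware of an earlier calculation of the generalization error of that limit, or of a criterion that covers all schedules.

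We provide both. Theorem 1 gives the whole learning curve of cyclic updating, uniformly from two nodes to one node per unknown. Corollary 1 identifies the best order and the cost of taking turns. Theorem 2 treats arbitrary schedules, including CoCoA with absent nodes. It shows that the guideline of [1] must be applied to every group of nodes, and that this is also sufficient.

**Notation:** $M^+$ is the Moore–Penrose pseudoinverse. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Empty products equal one.

## II. Problem Statement

We observe
$$y=Ax+w,$$
where $A\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries and $x\in\mathbb R^p$ is fixed. The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $\sigma=0$ is allowed. For a new regressor $a\sim\mathcal N(0,I)$, the mean generalization error of an estimate $\hat x$ is
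$$\epsilon_G(\hat x)=\mathbb E\,(a^Tx-a^T\hat x)^2=\mathbb E\,\|x-\hat x\|^2 .$$
Our benchmark is the centralized solution. For $p\ge n+2$ it satisfies [6]
$$\epsilon_G(A^+y)=\Big(1-\frac np\Big)\|x\|^2+\frac{n}{p-n-1}\,\sigma^2. \tag{1}$$

## III. Distributed Solution Approach

There are $K$ nodes. Node $k$ holds $p_k\geq 1$ unknowns $x_k$ and the corresponding columns $A_k$. For a nonempty group $J$ of nodes, $A_J$ collects their columns and $p_J=\sum_{k\in J}p_k$.

We start from $\hat x=0$ and write $r=y-A\hat x$ for the current residual. Two kinds of step are allowed:

- A *turn* of node $k$ adds $A_k^+r$ to $\hat x_k$.
- A *round* of a group $J$ adds $\frac1KA_k^+r$ to $\hat x_k$, simultaneously for all $k\in J$.

A *schedule* is a finite sequence of steps. Repeated rounds of the whole network give the unregularized CoCoA iteration [1, Lemma 1]. A round of a smaller group is a CoCoA iteration in which the other nodes are absent. Taking turns cyclically gives the following algorithm.

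> **Algorithm 1: Cyclic updating**
>
> Set $\hat x=0$ and $r=y$. In each sweep $t=1,2,\dots$:
>
> 1. For $k=1,\dots,K$ in order, compute $d=A_k^+r$, then set $\hat x_k\leftarrow\hat x_k+d$ and $r\leftarrow r-A_kd$.
> 2. Record $\hat x^t=\hat x$.

For $K=p$, this is cyclic coordinate descent with exact line search.

## IV. Scheduling and the Generalization Error

We first describe the iterates. Put $P_k=A_kA_k^+$, $Q_k=I-P_k$ and $T=Q_K\cdots Q_1$.

**Lemma 1.** *Algorithm 1 produces*
$$\hat x_k^t=A_k^+Q_{k-1}\cdots Q_1\sum_{j=0}^{t-1}T^jy .$$
*The iterates converge to a least-squares solution $\hat x^\infty$ that is linear in $y$. Repeated rounds of the whole network also converge to such a solution.*

Proof: See Section VII-A.

If some node has $p_k\ge n$, the first such node fits the whole residual and Algorithm 1 stops within one sweep. We therefore consider the case in which the network can interpolate but no single node can.

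Let $\alpha_k=p_k/n<1$ and $\gamma=p/n>1$. Let $Z_1,\dots,Z_K$ be independent Bernoulli variables with means $\alpha_k$. Consider the Galton–Watson process in which the number of children of each individual is distributed as $Z=\sum_kZ_k$. The generating function of $Z$ is
$$f(s)=\prod_{k=1}^Kf_k(s),\qquad f_k(s)=1-\alpha_k+\alpha_ks .$$
Since $\mathbb EZ=\gamma>1$, the extinction probability $\xi$ is the unique solution of $\xi=f(\xi)$ in $(0,1)$.

Let $F^t_{k,l}$ be the probability that a population founded by $Z_1+\dots+Z_{k-1}+l$ individuals has fewer than $t$ members in total, founders included. Write $f_{<k}=\prod_{j<k}f_j$ and $f_{>k}=\prod_{j>k}f_j$, and define
$$b_k(s)=\frac{(1-s)f_{>k}(s)}{f(s)-s},$$
$$c_k(s)=\frac{f_{>k}(s)}{f(s)-s}\sum_{j=1}^K\big(1-f_{<j}(s)\big)\|x_j\|^2+\sum_{j>k}\|x_j\|^2\prod_{k<i<j}f_i(s).$$
Denote their Taylor coefficients at $s=0$ by $b_{k,l}$ and $c_{k,l}$.

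**Theorem 1.** *Fix $\delta\in(0,1)$ and suppose that*
$$\max_k\alpha_k\le1-\delta,\qquad 1+\delta\le\gamma\le1/\delta,\qquad \|x\|,\sigma\le1/\delta .$$
*The following hold as $n\to\infty$, uniformly over these parameters and over the number of nodes.*

*(a) For every $\varepsilon>0$,*
$$\begin{aligned}\epsilon_G(\hat x^\infty)={}&\sum_k\big(1-f_{<k}(\xi)\big)^2\|x_k\|^2\\&+\sum_k\alpha_kf_{<k}(\xi)^2\Big[\sigma^2b_k(\xi^2)+(1-\xi)^2c_k(\xi^2)\Big]+O(n^{-1/2+\varepsilon}).\end{aligned}\tag{2}$$

*(b) For every fixed $t\ge1$,*
$$\begin{aligned}\epsilon_G(\hat x^t)={}&\sum_k(1-F^t_{k,0})^2\|x_k\|^2\\&+\sum_k\alpha_k\sum_{l=0}^{t-1}\Big[\sigma^2b_{k,l}(F^t_{k,l})^2+c_{k,l}(F^t_{k,l}-F^t_{k,l+1})^2\Big]+o(1).\end{aligned}\tag{3}$$

Proof: See Section VII-B.

In both formulas the first line is the squared bias. At convergence, node $k$ recovers on average the fraction $f_{<k}(\xi)$ of its own coefficients. This is the probability that a population founded by the nodes ahead of it dies out. After $t$ sweeps, the fraction is the probability that this population has fewer than $t$ members in total. Section VII-C gives a geometric explanation for two nodes.

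The limit simplifies when the signal energy at each node is proportional to its size. Define
$$\pi_k=\frac{\alpha_k(1-\alpha_k)(1-\xi)^2f_{<k}(\xi)^2f_{>k}(\xi^2)}{f(\xi^2)-\xi^2},\qquad \Lambda=\sum_k\frac{\pi_k}{1-\alpha_k}.$$

**Corollary 1.** *In Theorem 1, let $\|x_k\|^2=(p_k/p)\|x\|^2$ for all $k$. Then $\sum_k\pi_k=1$, and the main term of (2) equals*
$$\Big[\Big(1-\frac1\gamma\Big)(1+\Lambda)+\frac{1-\xi}{\gamma(1+\xi)}\sum_k\alpha_k^2f_{<k}(\xi)^2\Big]\|x\|^2+\frac{1+\xi}{1-\xi}\,\Lambda\sigma^2. \tag{4}$$

*(a) Over all orders of the nodes, (4) is smallest when the sizes increase and largest when they decrease.*

*(b) For every partitioning and order, (4) is at least $2(1-1/\gamma)\|x\|^2+\sigma^2$.*

*(c) If $\max_k\alpha_k\to0$, then (4) equals*
$$2\Big(1-\frac1\gamma\Big)\|x\|^2+\frac{1+\xi_0}{1-\xi_0}\,\sigma^2+o(1),$$
*where $\xi_0\in(0,1)$ solves $\xi_0=e^{-\gamma(1-\xi_0)}$.*

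Proof: See Section VII-D.

Compared with (1), taking turns at least doubles the signal term. The noise term never falls below $\sigma^2$, whereas the centralized noise term vanishes as $p/n$ grows.

For $K=p$, this loss is due entirely to the schedule. Let $D$ be the diagonal part of $A^TA$. The CoCoA iterates then lie in the range of $D^{-1}A^T$, so they converge to $D^{-1}A^T(AD^{-1}A^T)^{-1}y$. Since $\|D/n-I\|\to0$ in probability, this limit is asymptotically the centralized solution.

The order also controls the peak found in [1]. If $\alpha_k\uparrow1$ in (4) with the other sizes fixed, then $\xi=O(1-\alpha_k)$ and
$$\Lambda\sim\frac{\prod_{j<k}(1-\alpha_j)}{1-\alpha_k}.$$
The peak is thus damped exponentially in $\sum_{j<k}\alpha_j$, the total size of the nodes that act earlier.

We now turn to arbitrary schedules. Call a group $J$ *critical* if $p_J\in\{n-1,n,n+1\}$.

**Theorem 2.** *Fix any $n$ and $p_1,\dots,p_K$.*

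*(a) If no group is critical, then*
$$\mathbb E\Big[\sup_{\text{schedules}}\|x-\hat x\|^2\Big]<\infty .$$

*(b) Let $J$ be critical, with $\sigma^2+\sum_{k\notin J}\|x_k\|^2>0$. Let $J$ alone perform $t$ sweeps or $t$ rounds. Then $\epsilon_G\to\infty$ as $t\to\infty$. If $\sigma>0$, the same holds for the solution obtained when all nodes then join and run Algorithm 1 or CoCoA to convergence.*

Proof: See Section VII-E.

The supremum in (a) is inside the expectation, so the schedule may be chosen by an adversary who sees the data. Part (a) asserts finiteness only, and our bound depends on the dimensions. Part (b) shows that the damage from a temporary outage can be permanent.

The centralized counterparts of Theorem 1 are in [6], [7]. For fixed $K$, the equation $\zeta=zf(\zeta)$ in our proof also follows from Voiculescu's multiplication rule [8] applied to free projections. Our proof uses the leave-one-out method, as in [9], and an a priori estimate in the style of Oswald [10].

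For each fixed matrix, boundedness under arbitrary orders of projection is known from Meshulam [11] and Güntürk and Thao [12]. Theorem 2 needs a bound that is square integrable right up to the critical sizes. We obtain one from an inequality of Kirchheim, Kopecká and Müller [13].

## V. Numerical Examples

The numbers below are evaluations of the formulas, not simulations.

*Cost of taking turns:* We use the ratio $p/n=3$ of [1], nodes of equal size and an evenly spread signal.

| | $\xi$ | Coefficient of $\lVert x\rVert^2$ | Coefficient of $\sigma^2$ |
|---|---|---|---|
| $K=4$ | 0.0041 | 3.53 | 4.03 |
| $K=6$ | 0.0173 | 2.11 | 2.07 |
| $K=12$ | 0.0366 | 1.60 | 1.43 |
| $K=p$ | 0.0595 | 1.33 | 1.13 |
| Centralized | | 0.67 | 0.50 |

*Effect of the order:* For two nodes of sizes $0.5n$ and $0.9n$, we have $\xi=1/9$. The coefficient of $\sigma^2$ is $7.5$ when the smaller node starts and $10.7$ when the larger one starts.

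*Critical groups:* Let $n=50$, $p=150$ and $\sigma>0$. Six nodes of size 25 satisfy the guideline of [1], but every pair is critical, so the mean error is unbounded over schedules. Five nodes of size 30 are individually closer to $n$, yet their mean error is bounded over all schedules.

## VI. Conclusions

In overparameterized distributed regression, the generalization error depends on the schedule as well as the partitioning. For cyclic updating, a branching process gives the asymptotic error at every sweep, and small nodes should act first when the signal is evenly spread. If the schedule cannot be controlled, no group of nodes should hold a number of unknowns within one of the number of observations. Finding the best non-cyclic schedule remains open.

## VII. Appendix

### A. Proof of Lemma 1

A turn of node $k$ multiplies the residual by $Q_k$, which gives the formula. Each $Q_k$ preserves the range of $A$. The component of $y$ orthogonal to that range causes no update.

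If $\|Tv\|=\|v\|$, then every $Q_k$ fixes $v$, so $A^Tv=0$. Hence $T$ is a strict contraction on the range of $A$. The updates are therefore summable, and the limiting residual is orthogonal to that range. The same argument applies to $I-\frac1K\sum_kP_k$. ∎

### B. Proof of Theorem 1

Divide $A$, $y$ and $w$ by $\sqrt n$. This does not change the iterates. Write $\tau(M)=n^{-1}\operatorname{tr}M$. Constants $c,C>0$ depend only on $\delta$.

We write $X\prec h$, or $X=O_\prec(h)$, if $\|X\|_{L^d}\le n^\varepsilon h$ for every fixed $d\geq1$ and $\varepsilon>0$ and all large $n$. All such estimates are uniform in the parameters and indices. By the Minkowski and Hölder inequalities, they can be summed, and finitely many can be multiplied.

**Step 1: Scalar estimates.** For $z\in[0,1]$, let $\zeta=\zeta(z)$ be the smallest nonnegative root of
$$\zeta=zf(\zeta).$$
This is the generating function of the total size of a population with one founder [14]. In particular, $\zeta\le\zeta(1)=\xi$. Put
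$$q=1-\zeta,\qquad\theta_k=f_k(\zeta)=1-\alpha_kq,\qquad\Theta_k=\theta_1\cdots\theta_k .$$

We have $\xi,\Theta_k\ge f(0)\ge e^{-\gamma/\delta}\ge c$. Also, $\xi=f(\xi)\le1-\gamma(1-\xi)+\gamma^2(1-\xi)^2/2$, which gives $q\ge1-\xi\ge c$.

For $s\in[0,1)$, divided differences give
$$zf(s)-s=(\zeta-s)\Big(\frac{1-z}{1-\zeta}+z(1-s)f[\zeta,s,1]\Big).$$
For $j\ge2$, the second divided difference of $s^j$ at these points is at least one. Thus $f[\zeta,s,1]\ge\mathbb P(Z\ge2)$. By Cauchy–Schwarz, $\mathbb P(Z\ge2)\ge(\gamma-1)^2/\mathbb EZ^2\ge c$. It follows that
$$|zf(s)-s|\ge c\,|s-\zeta|\,(1-s). \tag{5}$$
Taking $z=1$ in the same identity gives
$$f(s)-s\ge c\qquad\text{for }0\le s\le\xi^2. \tag{6}$$

**Step 2: A resolvent bound.** A standard Gaussian $a\times b$ matrix $\Gamma$ with $b-a\ge4$ satisfies [15, Prop. 10.4]
$$\mathbb P\Big(\|\Gamma^+\|\ge\frac{e\sqrt b}{b-a+1}\,u\Big)\le u^{-(b-a+1)},\qquad u\ge1 .$$
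With a union bound, this shows that each fixed moment of $\|A^+\|$ and of $\max_k\|A_k^+\|$ is bounded for large $n$. The same is true of $\|A\|$.

Run one sweep from a residual $v$, and let $d=(d_1,\dots,d_K)$ be the updates. The normal equations give $A^Tv=Ld$, where $L$ is the block lower triangular part of $A^TA$, including the diagonal blocks. By recursive bisection, $L$ is a sum of $1+\lceil\log_2K\rceil$ matrices, each consisting of submatrices of $A^TA$ on disjoint rows and columns. Hence $\|L\|\le(1+\lceil\log_2K\rceil)\|A\|^2\prec1$.

By Pythagoras,
$$\|v\|^2-\|Tv\|^2=\sum_k\|A_kd_k\|^2\ge\frac{\|d\|^2}{\max_k\|A_k^+\|^2}\ge\frac{\|v\|^2}{\|L\|^2\|A^+\|^2\max_k\|A_k^+\|^2}. \tag{7}$$
Therefore $G=(I-zT)^{-1}$ satisfies $\|G\|\prec1$ for all $z\in[0,1]$. The same bound holds after deleting one column of $A$. If this empties a node, we set its $Q_k$ equal to $I$.

**Step 3: Removing one column.** Write $Q_{l:k}=Q_l\cdots Q_k$, with $Q_{0:1}=I$. For $0\le l\le K$ and $1\le k\le K$, define
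$$M_l=Q_{l:1}G,\qquad N_{lk}=zM_lQ_{K:k}+\mathbf 1_{\{l\ge k\}}Q_{l:k}.$$
Set $\rho_l=M_ly$ and $u(z)=\sum_{t\ge0}z^t(\hat x^{t+1}-\hat x^t)$, so that $u(1)=\hat x^\infty$. Lemma 1 gives
$$\rho_{k-1}-\rho_k=A_ku_k,\qquad A_k^T\rho_k=0,\qquad\rho_0=y+z\rho_K. \tag{8}$$

Fix a column $a$ of $A$, with index $i$, held by node $k$. Write $u[i]$ and $x[i]$ for the corresponding coordinates. Primes denote matrices built without this column.

By (8), $\rho_k=Q_k'(\rho_{k-1}-u[i]a)$, while $\rho_l=Q_l\rho_{l-1}$ for $l\ne k$. Solving around the cycle and then using $a^T\rho_k=0$ gives
$$\rho_l=M_l'y-u[i]N_{lk}'a,\qquad u[i]=\frac{a^TM_k'y}{a^TN_{kk}'a}. \tag{9}$$
These identities hold for every vector $y$.

To bound the denominator, note that
$$N_{kk}=Q_k(I-zQ_{k:1}Q_{K:k})^{-1}Q_k .$$
If $S$ is a contraction and $v=(I-S)h$, then $2v^Th-\|v\|^2=\|h\|^2-\|Sh\|^2\ge0$. Hence
$$\tau(N_{kk})\ge\tfrac12(1-\alpha_k),\qquad a^TN_{kk}'a\ge\tfrac12\|Q_k'a\|^2 . \tag{10}$$
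The projection $Q_k'$ is independent of $a$ and has rank at least $\delta n$. Thus $1/(a^TN_{kk}'a)\prec1$.

Let $X$ be any $M_l$ or $N_{lk}$. Then $X'$ is independent of $a$, both $X$ and $X'$ have norm $\prec1$, and $X-X'$ has rank at most four. Concentration of Gaussian quadratic forms gives
$$a^TX'a=\tau(X)+O_\prec(n^{-1/2}). \tag{11}$$

**Step 4: The traces.**

**Lemma 2.** *Up to errors $O_\prec(n^{-1/2})$,*
$$\tau(M_l)=\frac{\Theta_l}{q},\quad\ \tau(N_{kk})=\frac{\theta_k}{q},\quad\ \tau(N_{k-1,k})=\frac{\zeta}{q},\quad\ \tau(N_{0k})=\frac{\zeta}{q\,\Theta_{k-1}} .$$

*Proof.* Let $m=\tau(G)$ and $\hat s=1-1/m$. Cyclicity of the trace and $Q_k^2=Q_k$ give the exact identities
$$z\,\tau(M_K)=\tau(N_{k-1,k})=m-1,\qquad\tau(N_{kk})=m-\alpha_k. \tag{12}$$
By (10), $m\ge1/2$ and $f_k(\hat s)=(m-\alpha_k)/m\in(0,1]$.

Equations (8) and (9) give the matrix identity
$$M_{k-1}-M_k=\sum_a\frac{aa^TM_k'}{a^TN_{kk}'a},$$
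where the sum runs over the columns of $A_k$. Taking traces and using (10)–(12), we get
$$\tau(M_{k-1})-\tau(M_k)=\frac{\alpha_k\,\tau(M_k)}{m-\alpha_k}+O_\prec(\alpha_kn^{-1/2}).$$
Hence $\tau(M_k)=f_k(\hat s)\tau(M_{k-1})+O_\prec(\alpha_kn^{-1/2})$. Since $\sum_k\alpha_k\le1/\delta$, iteration yields
$$\tau(M_l)=m\prod_{j\le l}f_j(\hat s)+O_\prec(n^{-1/2}). \tag{13}$$
With $l=K$ and (12), this gives $zf(\hat s)-\hat s\prec n^{-1/2}$.

If $\hat s<0$, then $zf(\hat s)-\hat s\ge|\hat s|$. Also, every partial product of the $f_j$ is $\gamma$-Lipschitz on $[\min(\hat s,0),1]$. Therefore $\hat s_+=\max(\hat s,0)$ differs from $\hat s$ by $O_\prec(n^{-1/2})$ and satisfies the same approximate equation.

Since $1/(1-\hat s_+)=\max(m,1)\prec1$, inequality (5) gives $\hat s-\zeta\prec n^{-1/2}$. Thus $m-1/q=m(\hat s-\zeta)/q\prec n^{-1/2}$. The first three claims now follow from (12) and (13).

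For the last claim, $(GQ_{K:k})^T$ is the matrix $M_{K-k+1}$ for the reversed order of the nodes. By the first claim, $\tau(N_{0k})$ is approximated by $z\theta_k\cdots\theta_K/q$. This equals $\zeta/(q\Theta_{k-1})$, because $z\Theta_K=\zeta$. ∎

**Step 5: Second moments.** For the column $a$ of Step 3, put
$$\rho_l'=M_l'(y-x[i]a),\qquad g_l=a^T\rho_l',\qquad h_i=|x[i]|+n^{-1/2}.$$
The vectors $\rho_l'$ are independent of $a$, so $\mathbb Eg_l=0$ and $g_l\prec n^{-1/2}$. Note that $\sum_ih_i^2\le C$.

Substitute (11) and Lemma 2 into (9). Up to errors $O_\prec(h_in^{-1/2})$, we obtain
$$\begin{aligned}u[i]&=\Theta_{k-1}x[i]+(q/\theta_k)\,g_k,\\ a^T\rho_{k-1}&=\Theta_{k-1}x[i]+g_{k-1}-(\zeta/\theta_k)\,g_k,\\ a^T\rho_0&=x[i]+g_0-(\zeta/\Theta_k)\,g_k .\end{aligned}\tag{14}$$
Each of these quantities is $O_\prec(h_i)$. By (9), so is $\|\rho_l-\rho_l'\|$.

Take a second parameter $\tilde z\in[0,1]$, and mark the corresponding quantities with tildes. Let $R_k=\mathbb E\,\rho_k^T\tilde\rho_k$. Since $Q_k'$ is an orthogonal projection, $\rho_k'^T\tilde\rho_{k-1}'=\rho_k'^T\tilde\rho_k'$. Averaging first over $a$ gives
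$$\mathbb E\,g_k\tilde g_{k-1}=\mathbb E\,g_k\tilde g_k=R_k/n+O(h_in^{-1+\varepsilon}). \tag{15}$$

When we compute products using (14) and (15), column $i$ contributes an error $O(h_i^2n^{-1/2+\varepsilon})$. The errors from all columns therefore sum to $O(n^{-1/2+\varepsilon})$. We write $\simeq$ for equality up to such an error. In equations indexed by $k$, this bound applies to the sum of the absolute errors over $k$.

By (8), $R_{k-1}-R_k=\mathbb E\,u_k^TA_k^T\tilde\rho_{k-1}$. Using (14), (15) and $\tilde\theta_k-\tilde\zeta=(1-\alpha_k)\tilde q$, we find
$$R_{k-1}-R_k\simeq\Theta_{k-1}\tilde\Theta_{k-1}\|x_k\|^2+\frac{\alpha_k(1-\alpha_k)q\tilde q}{\theta_k\tilde\theta_k}\,R_k .$$
Set $s=\zeta\tilde\zeta$ and $B_k=q\tilde qR_k/(\Theta_k\tilde\Theta_k)$. The identity
$$\theta_k\tilde\theta_k+\alpha_k(1-\alpha_k)q\tilde q=f_k(s) \tag{16}$$
turns the recursion into
$$B_{k-1}\simeq f_k(s)B_k+q\tilde q\,\|x_k\|^2. \tag{17}$$

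We still need a boundary condition. The last line of (14) and $\mathbb E\,w^T\rho_0=\sigma^2\mathbb E\tau(G)$ give $\mathbb E\,y^T\rho_0\simeq\|x\|^2+\sigma^2/q$. Also, $\mathbb E\|y\|^2=\|x\|^2+\sigma^2$. Expanding $z\tilde zR_K=\mathbb E(\rho_0-y)^T(\tilde\rho_0-y)$ and multiplying by $q\tilde q$ gives
$$B_0-sB_K\simeq q\tilde q\,\|x\|^2+(1-s)\sigma^2. \tag{18}$$

Iterate (17) to express every $B_k$ through $B_K$, and substitute into (18). The multipliers $f_k(s)$ lie in $(0,1]$. The resulting coefficient of $B_K$ is $f(s)-s$, which is at least $c$ by (6). Hence, uniformly in $k$,
$$B_k=\sigma^2b_k(s)+q\tilde q\,c_k(s)+O(n^{-1/2+\varepsilon}).$$
The first line of (14) now gives
$$\begin{aligned}\mathbb E\,x^Tu(z)&\simeq\sum_k\Theta_{k-1}\|x_k\|^2,\\ \mathbb E\,u(z)^Tu(\tilde z)&\simeq\sum_k\Theta_{k-1}\tilde\Theta_{k-1}\Big(\|x_k\|^2+\alpha_k\big[\sigma^2b_k(s)+q\tilde q\,c_k(s)\big]\Big).\end{aligned}\tag{19}$$
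Taking $z=\tilde z=1$ and expanding $\|x-u(1)\|^2$ proves (a).

**Step 6: Finitely many sweeps.** By (7), $\|\hat x^{t+1}-\hat x^t\|\le\|y\|\max_k\|A_k^+\|$. The left sides of (19) are therefore power series with uniformly bounded coefficients.

For complex $|z|,|s|\le1$, we have $|\zeta(z)|\le|z|$, $|f_k(s)|\le1$ and $|f(s)-s|\ge f(0)-(\gamma+1)|s|$. Hence the right sides of (19) are analytic and uniformly bounded on a polydisc about zero whose radius depends only on $\delta$.

Along any admissible sequence of parameters, the differences between the two sides tend to zero at the positive real points of this polydisc. By Montel's theorem and the identity theorem, each Taylor coefficient of the differences tends to zero.

The iterate $\hat x^t$ is the sum of the coefficients of $u(z)$ of degree less than $t$. The corresponding sum for $\Theta_{k-1}\zeta^l=f_{<k}(\zeta(z))\zeta(z)^l$ is $F^t_{k,l}$, which vanishes for $l\ge t$. Expand $b_k$ and $c_k$ in powers of $s=\zeta\tilde\zeta$, and sum the coefficients of (19) of degree less than $t$ in each variable. This proves (b). ∎

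### C. An Illustrative Example

Let $K=2$ and $p_1,p_2<n<p$. The ranges of $A_1$ and $A_2$ meet in a subspace $V$ of dimension $p-n$. Node 1 absorbs the component of $y$ in $V$ on its first turn, and all later residuals are orthogonal to $V$. By rotation invariance, node 2 recovers on average the fraction $1-(p-n)/p_2=(1-\alpha_1)/\alpha_2$ of $x_2$.

On the other hand, the quadratic equation $\xi=f(\xi)$ gives
$$\xi=\frac{(1-\alpha_1)(1-\alpha_2)}{\alpha_1\alpha_2},\qquad f_1(\xi)=\frac{1-\alpha_1}{\alpha_2},$$
in agreement with Theorem 1.

### D. Proof of Corollary 1

Take $z=\tilde z=1$, so that $q=1-\xi$ and $s=\xi^2$. By (16), the numerator of $\pi_k$ is $\Theta_{k-1}^2\big(f_k(s)-\theta_k^2\big)f_{>k}(s)$. These terms telescope to $f(s)-\xi^2$. Hence $\sum_k\pi_k=1$ and $\Lambda\geq1$.

With $\|x_k\|^2=\alpha_k\|x\|^2/\gamma$, the exact solution of (17) and (18) is
$$B_k=\frac{1-\xi}{\gamma(1+\xi)}\|x\|^2+\frac{f_{>k}(s)}{f(s)-s}\Big[q^2\Big(1-\frac1\gamma\Big)\|x\|^2+(1-s)\sigma^2\Big].$$
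Put $S=\sum_k\alpha_k\Theta_{k-1}^2$. Telescoping $\Theta_k$ and $\Theta_k^2$ gives
$$\sum_k\alpha_k\Theta_{k-1}=1,\qquad 2S=1+\xi+q\sum_k\alpha_k^2\Theta_{k-1}^2 .$$
The main term of (2) is therefore
$$\Big[1-\frac2\gamma+\frac{2S}{\gamma(1+\xi)}\Big]\|x\|^2+\Lambda\Big[\Big(1-\frac1\gamma\Big)\|x\|^2+\frac{1+\xi}{1-\xi}\sigma^2\Big],$$
which equals (4). Part (b) follows from $\Lambda\ge1$.

For (a), note that $f$ and $\xi$ do not depend on the order. Suppose that node $j$ immediately precedes node $k$. Up to positive factors unaffected by swapping them, the pair contributes $\alpha_j+\theta_j^2\alpha_k$ to $S$ and $\alpha_jf_k(s)+\theta_j^2\alpha_k$ to $\Lambda$. Swapping decreases each of these expressions by $q^2\alpha_j\alpha_k(\alpha_j-\alpha_k)$ and leaves all other terms unchanged. Sorting by adjacent swaps proves (a).

For (c), we have $\Lambda\to1$ and $\sum_k\alpha_k^2\to0$. Also, $f(s)-e^{-\gamma(1-s)}\to0$ uniformly on $[0,1]$. Since $\xi_0$ is bounded away from one, (5) at $z=1$ and $s=\xi_0$ gives $\xi-\xi_0\to0$. ∎

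### E. Proof of Theorem 2

Here constants may depend on $n$, $p$ and $K$. Almost surely, every $A_J$ has full rank. We use the following result.

**Projection inequality [13].** *For all $N$ and $d$ there is a constant $C(N,d)$ with the following property. If $v'$ is obtained from $v$ by any finite sequence of orthogonal projections onto members of a family of $N$ linear subspaces of $\mathbb R^d$, then*
$$\|v-v'\|^2\le C(N,d)\big(\|v\|^2-\|v'\|^2\big).$$

The constant does not depend on the angles between the subspaces.

**Lemma 3.** *For every schedule,*
$$\|\hat x\|\le C\|y\|\Big(\max_J\|A_J^+\|+\|A\|\max_{J\subset J',\ p_J<n\le p_{J'}}\|A_J^+\|\,\|A_{J'}^+\|\Big),$$
*where an empty maximum is zero.*

*Proof.* Following Pierra [16], identify a residual $r$ with $(r,\dots,r)\in\mathbb R^{nK}$. A turn applies $Q_k$ to every component. A round of $J$ applies $Q_k$ to component $k$ for each $k\in J$, and then projects onto the diagonal. Only finitely many subspaces occur. Thus any residual $r$ and any later residual $r'$ satisfy
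$$\|r-r'\|^2\le C(\|r\|^2-\|r'\|^2). \tag{20}$$

Moreover, a step in which node $k$ takes part reduces $\|r\|^2$ by at least $\|P_kr\|^2/K$. This is clear for a turn. For a round it follows from $\|r\|^2-\|(I-S)r\|^2\ge r^TSr$, where $0\preceq S=\frac1K\sum_{j\in J}P_j\preceq I$.

Cut the schedule into consecutive windows. Each window ends as soon as the group $J'$ of nodes that have acted in it satisfies $p_{J'}\ge n$. Consider a complete window, with initial residual $r\ne0$ and final residual $r'$, and put $\ell=\|r\|^2-\|r'\|^2$.

The nodes that act before the last step, if any, form a group $J$ with $p_J<n$. Since $A_J$ has full column rank, their total update is $A_J^+$ times the net amount subtracted from the residual. Let $J_0$ be the group acting in the last step. By (20) and the bound on the reduction in one step, the update over the window satisfies
$$\|\Delta\hat x\|\le C\Big(\|A_J^+\|+\sum_{k\in J_0}\|A_k^+\|\Big)\sqrt\ell . \tag{21}$$

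Every $k\in J'$ acts at some point in the window. The same two facts therefore give $\|P_kr\|\le C\sqrt\ell$ for all $k\in J'$. This implies $\|r\|\le C\kappa\sqrt\ell$, with $\kappa$ chosen as follows:

- If some $k\in J_0$ has $p_k\ge n$, then $P_k=I$ and we take $\kappa=1$.
- Otherwise we take $\kappa=\|A\|\|A_{J'}^+\|$, using $\|r\|\le\|A_{J'}^+\|\|A_{J'}^Tr\|$. In this case, every group in (21) lies in $J'$ and holds fewer than $n$ unknowns.

Consequently,
$$\sqrt\ell\le C\kappa\,\ell/\|r\|\le2C\kappa\,(\|r\|-\|r'\|).$$
Insert this into (21) and sum over the windows. The differences $\|r\|-\|r'\|$ sum to at most $\|y\|$. A final incomplete window uses a group $J$ with $p_J<n$ and contributes at most $2\|A_J^+\|\|y\|$. ∎

**Lemma 4.** *If $|p_J-n|\ge2$, then $\|A_J^+\|$ has a finite moment of order $11/5$. If $J\subset J'$, $p_J\le n-2$ and $p_{J'}\ge n+2$, then so does $\|A_J^+\|\|A_{J'}^+\|$.*

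*Proof.* Let $\varepsilon,\eta\in(0,1]$ and $R\ge1$. For the product, consider the event
$$\|A_J^+\|\ge1/\varepsilon,\qquad\|A_{J'}^+\|\ge1/\eta,\qquad\|A\|\le R .$$
Take an $(\varepsilon/R)$-net of the unit sphere in $\mathbb R^{p_J}$ and an $(\eta/R)$-net of the unit sphere in $\mathbb R^n$. We can choose them with at most $C(R/\varepsilon)^{p_J-1}$ and $C(R/\eta)^{n-1}$ points. On the event, some net points $v$ and $u$ satisfy $\|A_Jv\|\le2\varepsilon$ and $\|u^TA_{J'}\|\le2\eta$.

For fixed $u$ and $v$, these two vectors are, after rotations, a column and a row of an $n\times p_{J'}$ Gaussian matrix. They share exactly one entry. The probability of both inequalities is thus at most $C\varepsilon^{n-1}\eta^{p_{J'}-1}\min(\varepsilon,\eta)$. By a union bound, the event has probability at most
$$CR^{2n}\varepsilon^{n-p_J}\eta^{p_{J'}-n}\min(\varepsilon,\eta)\le CR^{2n}(\varepsilon\eta)^{5/2}.$$
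Choose $R=1+\log(1/(\varepsilon\eta))$. The Gaussian tail of $\|A\|$ then gives
$$\mathbb P\big(\|A_J^+\|\ge1/\varepsilon,\ \|A_{J'}^+\|\ge1/\eta\big)\le C(\varepsilon\eta)^{12/5}.$$

For a single group, one net in the smaller dimension gives the bound $CR^n\varepsilon^{|p_J-n|+1}$ in the same way. Hence $\mathbb P(\|A_J^+\|\ge1/\varepsilon)\le C\varepsilon^{12/5}$ when $|p_J-n|\ge2$. Summing over dyadic values of $\varepsilon$ and $\eta$ proves both claims, with the first claim covering the region where one factor of the product is below one. ∎

Part (a) follows from Lemmas 3 and 4 and Hölder's inequality, since $\|A\|$ and $\|y\|$ have moments of all orders.

For (b), apply Lemma 1 to the group $J$. The factor $1/K$ in its rounds does not affect that argument. The iterates converge to $H_Jy$, a least-squares solution supported on $J$, where $H_J$ depends only on $A$. Since $A_J^+$ gives the least-squares solution of smallest norm, $\|H_Jv\|\ge\|A_J^+v\|$ for all $v$.

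The vector $y-A_Jx_J$ is Gaussian and independent of $A_J$. Therefore
$$\mathbb E\|H_Jy\|^2\ge\Big(\sigma^2+\sum_{k\notin J}\|x_k\|^2\Big)\,\mathbb E\|A_J^+\|_F^2=\infty .$$
The last expectation is infinite because $\|A_J^+\|_F^2$ is a sum of reciprocals of chi-squared variables with $|p_J-n|+1\le2$ degrees of freedom. Fatou's lemma gives the first claim.

If all nodes then join, they add $Hr$ to the estimate, where $r$ is the current residual and $H$ depends only on $A$. Let $P_J=A_JA_J^+$. As $t\to\infty$, the final estimate tends to $My$, with $M=H_J+H(I-P_J)$. Since $H_JP_J=H_J$, we have $MP_J=H_J$, and so $\|M\|_F\ge\|A_J^+\|_F$. Hence, for $\sigma>0$,
$$\mathbb E\|x-My\|^2\ge\sigma^2\,\mathbb E\|M\|_F^2=\infty .$$
Fatou's lemma gives the second claim. ∎

## References

[1] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Generalization error for linear regression under distributed learning," *IEEE SPAWC*, 2020, arXiv:2004.14637.

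[2] V. Smith, S. Forte, C. Ma, M. Takáč *et al.*, "CoCoA: A general framework for communication-efficient distributed optimization," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Linear regression with distributed learning: A generalization error perspective," *IEEE Trans. Signal Process.*, vol. 69, pp. 5479–5495, 2021.

[4] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Distributed continual learning with CoCoA in high-dimensional linear regression," arXiv:2312.01795, 2023.

[5] A. Buja, T. Hastie, and R. Tibshirani, "Linear smoothers and additive models," *Ann. Statist.*, vol. 17, 1989.

[6] M. Belkin, D. Hsu, and J. Xu, "Two models of double descent for weak features," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[7] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, vol. 50, 2022.

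[8] D. Voiculescu, "Multiplication of certain non-commuting random variables," *J. Operator Theory*, vol. 18, 1987.

[9] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[10] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[11] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[12] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[13] B. Kirchheim, E. Kopecká, and S. Müller, "Monotone curves," *Math. Ann.*, vol. 351, pp. 81–93, 2011.

[14] T. E. Harris, *The Theory of Branching Processes*. Springer, 1963.

[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

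[16] G. Pierra, "Decomposition through formalization in a product space," *Math. Program.*, vol. 28, 1984.
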